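# When Does Least Squares Find the Temporal 1-Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic phase of an oscillator can be estimated by seeking the closed 1-form whose pairing with measured velocities is closest to the frequency. We ask whether this recovers the true phase when data are plentiful, the basis is unrestricted, and the velocity noise tends to zero. The Floquet decay rates decide the answer. We show that: (i) the estimate converges to the truth in mean square, for all sampling designs, exactly when each rate is at least the sum of the preceding ones, which always holds in dimensions two and three but fails on an open set of oscillators in every higher dimension; (ii) when this condition fails, the estimate generically converges to a false phase; (iii) when it holds strictly, the error has an exact power law, with exponent given by a product over the rates; (iv) in the plane, the estimated phase response curve generically has no limit at all. Behind these results is the exact range of $p$ for which the Temporal 1-Form is unique in $L^p$.

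## I. Phase as the solution of a regression

Models of gaits, neurons and chemical clocks are often reduced to one variable, the "asymptotic phase" $\phi$. Wilshin, Kvalheim, Scott and Revzen [1] showed how to learn it from pairs of states and velocities. Its derivative, the "Temporal 1-Form" $d\phi$, is the only continuous closed 1-form with

$$d\phi\cdot f=\omega, \tag{1}$$

where $f$ is the vector field and $\omega$ the angular frequency. They fit (1) by least squares. They prove convergence as the noise vanishes, provided that the truth and the estimates lie in a fixed bounded, equicontinuous family. They also propose replacing their series expansion by general numerical solvers.

Nothing in a least squares cost enforces continuity, however, and (1) has many discontinuous solutions. Left to itself, does least squares choose the right one? We answer this for every smooth, exponentially stable limit cycle. Precise statements, proofs and related work are in the Supplemental Information (SI).

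## II. Decay rates and false phases

A limit cycle in $\mathbb R^n$ has $m=n-1$ nontrivial Floquet multipliers $\mu_k$, counted with multiplicity. We take the period as the unit of time and order the "decay rates" $\lambda_k=-\log|\mu_k|$ so that $0<\lambda_1\le\dots\le\lambda_m$. Put

$$\Lambda_k=\lambda_1+\dots+\lambda_k,\qquad p_k=\Lambda_k/\lambda_k,\qquad p_*=\max_k p_k .$$

Adding to $\phi$ a nonconstant function that is constant along trajectories gives a "false phase", which advances at the correct rate but has the wrong isochrons. Such a function must be singular at the cycle. If it involves the $k$ slowest directions, its gradient grows like $e^{\lambda_kt}$ along trajectories, on sets whose volume shrinks like $e^{-\Lambda_kt}$. This suggests that the gradient can be in $L^p$ when $p<p_k$. Theorem 1 confirms this and shows that nothing else can happen: *the Temporal 1-Form is the unique closed $L^p$ solution of (1) if and only if $p\ge p_*$.*

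## III. Estimating phase without truncation

Suppose that states are sampled with density $\rho$ in a trapping region $U$, and that velocities carry noise of covariance $\sigma^2\Sigma(x)$. We call $(\rho,\Sigma)$ the "design". The expected cost of a 1-form $\beta$ is

$$J_\sigma(\beta)=\int_U(\beta\cdot f-\omega)^2\rho\,dx+\sigma^2\int_U\beta\cdot\Sigma\beta\,\rho\,dx. \tag{2}$$

As the sample grows and the basis is then completed, the least squares estimate converges to the minimizer $\beta_\sigma$ of (2) among closed forms with the correct circulation (Lemma 1). The noise thus penalizes the $L^2$ norm of $\beta$, and the relevant exponent in Theorem 1 is $p=2$.

## IV. Performance of the estimate

### A. Two, three and more dimensions

By Theorem 2, $\beta_\sigma\to d\phi$ in $L^2$ for every design if and only if $p_*\le2$, that is,

$$\lambda_k\ \ge\ \lambda_1+\dots+\lambda_{k-1}\qquad\text{for all }k. \tag{3}$$

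This is automatic for $n\le3$. For larger $n$ it is restrictive. It forbids complex multipliers other than the slowest pair, and in eight dimensions it forces $\lambda_7\ge32\lambda_1$.

For an example of failure, take $\dot\theta=\omega$, $\dot y=-y$, with $y$ in the unit ball of $\mathbb R^3$ and uniform sampling. The function $h=y_1/|y|$ is constant on trajectories and has square integrable gradient. Let $\Sigma$ be constant and correlate the errors in $\dot\theta$ and $\dot y_1$. Since $\int\partial h/\partial y_1>0$, adding a small multiple of $dh$ of the right sign to $d\theta$ lowers the second term of (2) and keeps the first at zero. The same false phase beats the true one at every noise level.

### B. Convergence rates

Apart from exceptional spectra of positive codimension, oscillators fall into the three classes of Table I. In the first, the exponent is

$$\gamma=\prod_{k=1}^m\Big(1-\frac{p_k}2\Big)=\prod_{k=1}^m\frac{\lambda_k-\lambda_1-\dots-\lambda_{k-1}}{2\lambda_k}. \tag{4}$$

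| Class | Spectrum | Error of the form | Error of the phase |
|---|---|---|---|
| I | $p_*<2$ | $\sigma^{\gamma}$ | $\sigma^{2\gamma}$ |
| II | $\mu_2=\bar\mu_1\notin\mathbb R$, and $p_k<2$ for $k\ge3$ | $(\log1/\sigma)^{-1/2}$ | $(\log 1/\sigma)^{-1}$ |
| III | $p_*>2$ | $1$ | $1$ |

*Table I. Exact orders of the $L^2$ errors as $\sigma\to0$, for generic designs (Theorem 4).*

Planar oscillators have $\gamma=1/2$. The rates $(1,2)$ give $\gamma=1/8$, and $(1,2,4)$ give $\gamma=1/64$.

### C. Phase response curves

The "phase response curve" (PRC) is the value of $d\phi$ on the cycle, which is where false phases are singular. Consider $\dot r=g(r)$, $\dot\theta=\varpi(r)$, with a stable cycle at $r=1$, uniform sampling of an annulus, and isotropic noise. Here $d\phi=d\theta+b(r)\,dr$ with $b=(\omega-\varpi)/g$. By symmetry (2) can be minimized pointwise in $r$, giving

$$\beta_\sigma=d\theta+\frac{g^2}{g^2+\sigma^2}\,b\,dr .$$

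The estimated radial PRC is zero for every $\sigma>0$, whereas the true one is $-\varpi'(1)/g'(1)$.

Symmetry is not the cause. For every planar oscillator and generic designs, the PRC error stays away from zero and keeps oscillating with $\log\sigma$ (Theorem 5). For $n\ge3$, in all three classes, the supremum of $|\beta_\sigma-d\phi|$ generically diverges at least like a power of $1/\sigma$ (Theorem 4).

## V. Conclusion

The convergence theorem of [1] rests on its equicontinuity hypothesis. We have determined what happens without it.

1. Mean square consistency is governed by the spectral condition (3), and can first fail in dimension four.
2. Outside exceptional spectra, the exact error orders are those of Table I.
3. Uniform convergence of the form fails generically, even in the plane.
4. A vanishing $L^p$ penalty with $p\ge\max(2,p_*)$ restores convergence in $L^p$ (Corollary 1). The choice $p=\max(2,n-1)$ needs no knowledge of the spectrum.

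These results concern a complete basis, a known frequency, noise in the velocities only, and a fixed smooth sampling density. The simulations of [1] use a truncated basis and stochastic sample paths, so they are not covered. Densities that concentrate on the cycle as $\sigma\to0$ are a natural next case.

---

# Supplemental Information (SI)

## 1. Setting and earlier work

Let $f$ be a smooth vector field on an open set $X\subset\mathbb R^n$ that is the basin of an exponentially stable limit cycle $\Gamma$ of period 1, so $\omega=2\pi$. The isochrons are smooth hypersurfaces transverse to $f$, and $d\phi$ is smooth [1, 2]. Let $U\supset\Gamma$ be bounded and open, with $\bar U\subset X$ and with a smooth boundary on which $f$ points strictly inward. After multiplying $f$ by a positive function equal to 1 near $\bar U$, we may assume that its flow $\Phi$ is complete.

We write $Lu=du\cdot f$. Norms $\|\cdot\|_p$ are taken over the domain of the function, by default $U$. A form is *closed in $L^p$* if it lies in $L^p(U)$ and is locally the derivative of a $W^{1,p}$ function. It is *admissible* if it equals $d\phi+du$ with $u\in W^{1,2}(U)$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $f$, $U$, the design and fixed auxiliary choices.

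A *design* consists of a smooth positive probability density $\rho$ and a smooth positive definite matrix field $\Sigma$ on $\bar U$. Put $G=\rho\Sigma$. A statement holds for *generic* designs if, for each $\rho$, it holds on a $C^1$-open and dense set of $\Sigma$. The data are i.i.d. pairs $(x_i,f(x_i)+\sigma\xi_i)$ with $x_i\sim\rho$, $\mathbb E[\xi_i|x_i]=0$ and $\mathbb E[\xi_i\xi_i^{\mathsf T}|x_i]=\Sigma(x_i)$. Define

$$a(u,w)=\sigma^{-2}\!\int_U\rho\,Lu\,Lw+\int_U du\cdot G\,dw,\qquad \ell(w)=-\int_U d\phi\cdot G\,dw .$$

Then $\sigma^{-2}J_\sigma(d\phi+du)=a(u,u)-2\ell(u)+\text{const}$. Hence $J_\sigma$ has a unique admissible minimizer $\beta_\sigma=d\phi+du_\sigma$, where $u_\sigma$ has mean zero and

$$a(u_\sigma,w)=\ell(w)\qquad\text{for all }w\in W^{1,2}(U). \tag{5}$$

The function $u_\sigma$ is the error of the estimated phase. We extend $a$ and $\ell$ linearly to complex $w$.

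The closest earlier results are Theorems 1 and 3 of [1], which give uniqueness among continuous forms and convergence within a compact family of them. The rate proved there requires the family to contain a ball of its affine hull, which makes it finite dimensional. Kvalheim and Revzen [3] prove uniqueness of Koopman eigenfunctions in classes $C^{k,\alpha}$. Namura et al. [4] estimate phase by a related polynomial regression. It is well known that rough eigenfunctions can be made by transporting arbitrary data from a cross-section [5]. We know of no earlier determination of their Sobolev threshold, or of the rates in Table I.

Several ingredients are standard. Input noise acts as a Tikhonov penalty [6], and Tikhonov minimizers converge to the solution of least norm [7]. Minimizing an $L^2$ norm in a cohomology class is also the principle behind the circular coordinates of [8]. Equation (5) is a strongly anisotropic diffusion problem. Bostan [9] analyzes such problems for divergence-free fields, which have no attracting cycles.

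**Lemma 1.** *Let $d\theta$ be a smooth closed form on $\bar U$ with $\int_\Gamma d\theta=2\pi$. Let $v_1,v_2,\ldots\in C^1(\bar U)$ have independent differentials and, with the constants, span a dense subspace of $W^{1,2}(U)$. Let $\hat\beta_{N,K}$ minimize $\sum_{i\le N}(\beta(x_i)\cdot\dot x_i-\omega)^2$ over $d\theta+\operatorname{span}(dv_1,\dots,dv_K)$. Then, for fixed $\sigma>0$, almost surely $\lim_K\lim_N\hat\beta_{N,K}=\beta_\sigma$ in $L^2$.*

*Proof.* The flow carries any loop in $U$ into a tubular neighborhood of $\Gamma$, so $d\theta-d\phi$ is exact. For fixed $K$, the empirical cost divided by $N$ is a quadratic polynomial whose coefficients converge almost surely to those of the strictly convex $J_\sigma$. So its minimizer converges to the $a$-orthogonal projection of $\beta_\sigma$ onto the affine trial space. These projections converge to $\beta_\sigma$ by density. ∎

## 2. Linear coordinates

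We use Hartman's theorem [10]: a $C^2$ local diffeomorphism is $C^1$-conjugate to its derivative near a fixed point at which all eigenvalues have modulus less than one. For smooth maps of the line, the conjugacy can be taken smooth [11]. The extension to the whole basin follows [3, 12].

**Lemma 2.** *There are a real matrix $A$ with eigenvalues $\mu_k$ and a $C^1$ local diffeomorphism $\Psi:\mathbb R\times\mathbb R^m\to X$, bijective on $[0,1)\times\mathbb R^m$, such that $\Psi(\mathbb R\times\{0\})=\Gamma$ and*

$$\Phi_t\Psi(s,y)=\Psi(s+t,y),\qquad\Psi(s+1,y)=\Psi(s,Ay),\qquad\Psi^*d\phi=2\pi\,ds .$$

*If $m=1$, then $\Psi$ can be taken smooth.*

*Proof.* Apply Hartman's theorem to $\Phi_1$ on one isochron, obtaining $\psi$ with $\Phi_1\psi=\psi A$ near $0$. The formula $\psi=\Phi_{-j}\psi A^j$, with $j$ large, extends $\psi$ to a diffeomorphism of $\mathbb R^m$ onto that isochron. Put $\Psi(s,y)=\Phi_s\psi(y)$. ∎

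In these coordinates $L=\partial_s$. Linear changes of $y$ are allowed. On compact sets, $L^p$ and $W^{1,p}$ norms in the two coordinate systems are comparable.

## 3. Uniqueness of the Temporal 1-Form in $L^p$

**Theorem 1.** *Let $1\le p<\infty$. If $p\ge p_*$, then $d\phi$ is the only form that is closed in $L^p$ and satisfies $\beta\cdot f=\omega$ almost everywhere. If $p<p_*$, there is a bounded $H\in W^{1,p}(U)$ with $LH=0$ that is $C^1$, with $dH\neq0$, on some nonempty open set. In particular $d\phi+dH$ is another such form.*

*Remark 1.* We have $p_*\le n-1$, because $\Lambda_k\le k\lambda_k$. No nonresonance or diagonalizability assumption is needed.

*Proof.* Let $p\ge p_*$ and let $\beta$ be such a form. Local primitives of $\Psi^*(\beta-d\phi)$ do not depend on $s$. Each line $\mathbb R\times\{y\}$ meets $\Psi^{-1}(U)$ in an interval that is unbounded above. Hence $\Psi^*(\beta-d\phi)=dh(y)$ for some $h\in W^{1,p}_{\rm loc}(\mathbb R^m)$, and Lemma 2 gives $d(h\circ A)=dh$.

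Write $A=A'\oplus A_F$, where $F$ is the sum of the generalized eigenspaces with rate $\lambda_m$. Let $b$ be the gradient of $h$ in the $F$ variables, and put $M=e^{-\lambda_m}(A_F^{\mathsf T})^{-1}$. Then $b(A^jy)=e^{j\lambda_m}M^jb(y)$. Take an ellipsoid $B$ centered at $0$ with $A\bar B\subset B$, and let $D=B\setminus AB$. The sets $A^jD$, $j\in\mathbb Z$, partition $\mathbb R^m\setminus\{0\}$, and $|\det A|=e^{-\Lambda_m}$. Therefore

$$\infty>\int_B|b|^p=\sum_{j\ge0}e^{j(p\lambda_m-\Lambda_m)}\int_D|M^jb(y)|^p\,dy .$$

Since $p\lambda_m\ge\Lambda_m$, it follows that $M^jb(y)\to0$ for almost every $y\in D$. The vectors $\xi$ with $M^j\xi\to0$ form an invariant subspace on which $M$ has spectral radius less than one. All eigenvalues of $M$ have modulus one, so this subspace is trivial. Thus $b=0$ on $D$, and hence almost everywhere.

So $h$ depends only on the remaining $k=m-\dim F$ variables. As a function of them it lies in $W^{1,p}_{\rm loc}(\mathbb R^k)$ and satisfies $d(h\circ A')=dh$. Since $p\ge p_k$, the argument can be repeated. After finitely many steps $h$ is constant, so $\beta=d\phi$.

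Now let $p<p_*=p_k$. Either $k=m$ or $\lambda_{k+1}>\lambda_k$, since a tie would give $p_{k+1}=p_k+1$. So we can split $y=(y',y'')$ and $A=A'\oplus A''$, where $A'$ has rates $\lambda_1,\dots,\lambda_k$. Let $\chi\ne0$ be a smooth function compactly supported in the interior of a fundamental domain $D'$ for $A'$, constructed as above. Set

$$h=\sum_{j\in\mathbb Z}\chi\circ A'^{-j}.$$

The terms have disjoint supports, so $h$ is bounded and smooth off $0$, and $h\circ A'=h$. For $j\ge0$, the $p$-th power of the $W^{1,p}$ norm of the $j$-th term is $\lesssim e^{-j\Lambda_k}\|A'^{-j}\|^p$. This decays geometrically because $p\lambda_k<\Lambda_k$. A bounded set meets the supports of only finitely many terms with $j<0$. Thus $h\in W^{1,p}_{\rm loc}$, and $H(\Psi(s,y))=h(y')$ has the stated properties. ∎

## 4. The zero-noise limit

Let $\mathcal D$ be the closure of $W^{1,2}(U)$ in the norm $\|w\|_2+\|Lw\|_2$.

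**Lemma 3.** *The functional $\ell$ extends to $\mathcal D$, with*

$$|\ell(w)|\le C\|G\|_{C^1}(\|w\|_2+\|Lw\|_2) \tag{6}$$

*and $C$ independent of $G$. If $H\in\mathcal D$ is $C^1$ with $dH\ne0$ on a nonempty open set $O$, then $\ell(H)\neq0$ for generic designs.*

*Proof.* Let $\nu$ be the outer normal. Integration by parts gives

$$\ell(w)=\int_Uw\operatorname{div}(G\,d\phi)-\int_{\partial U}w\,\nu\cdot G\,d\phi .$$

Since $f\cdot\nu\le-c<0$, the divergence theorem applied to $|w|^2f$ gives $\int_{\partial U}|w|^2\lesssim\|w\|_2^2+\|Lw\|_2^2$. This proves (6).

The number $\ell(H)$ is therefore linear and $C^1$-continuous in $G$. For a symmetric matrix field $G'$ compactly supported in $O$, this linear functional takes the value $-\int d\phi\cdot G'dH$. That can be made nonzero, because neither $d\phi$ nor $dH$ vanishes on $O$. So the kernel is closed and nowhere dense. ∎

**Theorem 2.** *As $\sigma\to0$, $\beta_\sigma$ converges in $L^2$ to the form $\beta_0$ that minimizes $Q(\beta)=\int_U\beta\cdot G\beta$ among admissible solutions of $\beta\cdot f=\omega$. If $p_*\le2$, then $\beta_0=d\phi$ for every design. If $p_*>2$, then $\beta_0\ne d\phi$ for generic designs.*

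*Remark 2.* A false limit has zero residual in (1), so the residual cannot reveal the failure. By Theorem 1, a false limit is always unbounded.

*Proof.* The admissible solutions form a closed affine subspace of $L^2$, so $\beta_0$ exists and is unique. From $J_\sigma(\beta_\sigma)\le J_\sigma(\beta_0)=\sigma^2Q(\beta_0)$ we obtain $\|Lu_\sigma\|_2\lesssim\sigma$ and $Q(\beta_\sigma)\le Q(\beta_0)$. Every weak limit point of $\beta_\sigma$ is thus an admissible solution with $Q\le Q(\beta_0)$, and so equals $\beta_0$. It follows that $Q(\beta_\sigma)\to Q(\beta_0)$, which makes the convergence strong.

If $p_*\le2$, Theorem 1 gives $\beta_0=d\phi$. If $p_*>2$, take $H$ from Theorem 1 with $p=2$. Then

$$Q(d\phi+t\,dH)=Q(d\phi)-2t\,\ell(H)+O(t^2),$$

so $d\phi$ is not the minimizer when $\ell(H)\ne0$. This holds generically by Lemma 3. ∎

**Corollary 1.** *Let $\max(2,p_*)\le p<\infty$. For every design, the admissible minimizers of $J_\sigma(\beta)+\sigma\|\beta\|_p^p$ converge to $d\phi$ in $L^p$.*

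*Proof.* Minimizers exist by convexity and coercivity. Comparison with $d\phi$ shows that $\|\beta\cdot f-\omega\|_2\to0$ and $\limsup\|\beta\|_p\le\|d\phi\|_p$. By Theorem 1 every weak limit point is $d\phi$. Uniform convexity of $L^p$ gives strong convergence. ∎

## 5. Stability of the defining equation

Define

$$\Omega(\varepsilon)=\begin{cases}\min(1,\varepsilon)^\gamma&\text{in class I},\\ (1+\log_+(1/\varepsilon))^{-1/2}&\text{in class II},\\ 1&\text{in class III}.\end{cases}$$

In each case $\Omega(t\varepsilon)\le t^{1/2}\Omega(\varepsilon)$ for $t\ge1$.

We first pass to a cross-section. Let $B\subset\mathbb R^m$ be a convex open neighborhood of $0$ with $AB\subset B$, small enough that $\Psi([0,2]\times\bar B)\subset U$. For a function $v$ on $B$, write $\delta(v)=\|v\circ A-v\|_2$. Changing variables gives $\|g\circ A^j\|_2\le e^{j\Lambda_m/2}\|g\|_2$, so by telescoping

$$\|v-v\circ A^j\|_2\lesssim e^{j\Lambda_m/2}\delta(v)\qquad(j\ge0). \tag{7}$$

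**Lemma 4.** *For $u\in W^{1,2}(U)$, put $v(y)=\int_0^1u(\Psi(s,y))\,ds$ on $B$. For $q\in\{2,\infty\}$ and every constant $c$,*

$$\|\nabla v\|_q\lesssim\|du\|_q,\qquad\delta(v)\lesssim\|Lu\|_2,\qquad\|u-c\|_2\lesssim\|v-c\|_2+\|Lu\|_2 .$$

*Proof.* The first bound is immediate. The second follows from

$$v(Ay)-v(y)=\int_0^1\!\!\int_s^{s+1}(Lu)(\Psi(t,y))\,dt\,ds .$$

The Poincaré inequality in $s$ gives the third bound with $U$ replaced on the left by $N=\Psi([0,1]\times B)$, a neighborhood of $\Gamma$. Choose $t_0$ with $\Phi_{t_0}(\bar U)\subset N$. The identity $u=u\circ\Phi_{t_0}-\int_0^{t_0}(Lu)\circ\Phi_t\,dt$ extends the bound to $U$. ∎

For the rest of this section we assume class I or II, and put $k_0=0$ or $k_0=2$ respectively. For $k>k_0$ we have $\lambda_k>\Lambda_{k-1}$, so the multipliers with these indices are real and simple.

- In class I we take $A$ diagonal and $B=(-1,1)^m$.
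- In class II we take $A$ to be $e^{-\lambda_1}$ times a rotation in $(y_1,y_2)$, and diagonal in the other variables. We take $B$ to be the unit disc times $(-1,1)^{m-2}$.

Rescaling $y$ makes these choices of $B$ small enough. Let $B_k$ be the projection of $B$ to the first $k\ge k_0$ coordinates. The definition of $\delta$ and the bound (7) apply on $B_k$, with $\Lambda_k$ in place of $\Lambda_m$.

**Lemma 5.** *Let $k>k_0$ and $v\in W^{1,2}(B_k)$. Let $Pv$ be the average of $v$ over $y_k$, regarded as a function on $B_{k-1}$ or on $B_k$. For all integers $j\ge0$,*

$$\|v-Pv\|_2\lesssim e^{j\Lambda_k/2}\delta(v)+e^{-j\lambda_k}\min\big(e^{j\Lambda_k/2}\|\nabla v\|_2,\ \|\nabla v\|_\infty\big). \tag{8}$$

*Moreover $\delta(Pv)\lesssim\delta(v)+\|v-Pv\|_2$ and $\|\nabla Pv\|_2\lesssim\|\nabla v\|_2$.*

*Proof.* Apply the orthogonal projection $1-P$ to $v=(v-v\circ A^j)+v\circ A^j$. Bound the first term by (7). Bound the second by the Poincaré inequality in $y_k$, using $|\partial_k(v\circ A^j)|=e^{-j\lambda_k}|(\partial_kv)\circ A^j|$. The bound on $\delta(Pv)$ is the triangle inequality, and the last bound is Jensen's inequality. ∎

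Given $0<\varepsilon\le1$, define scales and times by

$$\varepsilon_m=\varepsilon,\qquad\varepsilon_{k-1}=\varepsilon_k^{1-p_k/2}\quad(k>k_0),\qquad T_k=\lambda_k^{-1}\log(1/\varepsilon_k).$$

In class II this defines $T_k$ for $k\ge2$, and we set $T_1=0$. In class I we have $\varepsilon_0=\varepsilon^\gamma$.

**Lemma 6.** *There are Lipschitz functions $w_\varepsilon:\bar U\to\mathbb C$ with*

$$\|dw_\varepsilon\|_2\lesssim1/\Omega(\varepsilon),\qquad\|Lw_\varepsilon\|_2\lesssim\varepsilon/\Omega(\varepsilon).$$

*As $\varepsilon\to0$, they converge in $\mathcal D$ to a function $H$ that is $C^1$, with $dH\neq0$, on a nonempty open set.*

*Proof.* Put $\tau_j=s-\lambda_j^{-1}\log|y_j|$. In class II, read $|y_1|$ and $|y_2|$ both as $|(y_1,y_2)|$. By Lemma 2, $\tau_j$ is a well defined function $X\to(-\infty,\infty]$, and $L\tau_j=1$ where it is finite. With $S_k=T_1+\dots+T_{k-1}$, set

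$$\tau=\min(\tau_1+S_1,\dots,\tau_m+S_m,\ S_{m+1}),\qquad w_\varepsilon=e^{2\pi i\tau-i\phi}.$$

The function $\tau$ is Lipschitz on $\bar U$, and is bounded below there independently of $\varepsilon$.

Represent points of $U$ with $0\le s<1$, so that $y$ is bounded. If $\tau\ge t$, then $|y_k|\lesssim e^{-\lambda_k(t-S_k)_+}$ for every $k$. Hence

$$\operatorname{vol}\{\tau\ge t\}\lesssim\exp\Big(-\sum_k\lambda_k(t-S_k)_+\Big). \tag{9}$$

At $t=S_{j+1}$ the sum in (9) equals $\sum_{k\le j}\Lambda_kT_k$. For $k>k_0$ we have $\Lambda_kT_k=2\log(\varepsilon_{k-1}/\varepsilon_k)$, and in class II we have $\Lambda_2T_2=2\log(1/\varepsilon_2)$. The sum therefore telescopes:

$$\exp\Big(-\sum_{k\le j}\Lambda_kT_k\Big)=\begin{cases}(\varepsilon_j/\varepsilon_0)^2&\text{in class I},\\ \varepsilon_j^2&\text{in class II, for }j\ge2.\end{cases} \tag{10}$$

Now $Lw_\varepsilon$ is bounded, and it vanishes where $\tau<S_{m+1}$. So (9) and (10) with $j=m$ give the bound on $\|Lw_\varepsilon\|_2$.

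Almost everywhere, $d\tau$ is either zero or equal to $d\tau_j$ for an index $j$ attaining the minimum. In the latter case $|d\tau|\lesssim1+|y_j|^{-1}\lesssim e^{\lambda_j(\tau-S_j)_+}$. Splitting $U$ into the layers $t\le\tau<t+1$, with $t$ an integer, gives

$$\|dw_\varepsilon\|_2^2\lesssim\sum_j\ \sum_{-C\le t\le S_{m+1}}e^{g_j(t)},\qquad g_j(t)=2\lambda_j(t-S_j)_+-\sum_k\lambda_k(t-S_k)_+ .$$

For $t\le S_j$ we have $g_j(t)\le-\lambda_1t_+$, so these terms contribute $O(1)$. On $[S_k,S_{k+1}]$ with $k\ge j$, the slope of $g_j$ is $2\lambda_j-\Lambda_k$.

Suppose $j>k_0$. This slope is positive for $k=j$, since $p_j<2$. It is negative for $k>j$, since $\Lambda_k\ge\lambda_j+\lambda_{j+1}>2\lambda_j$. So the inner sum is $\lesssim1+e^{g_j(S_{j+1})}$. By (10), $e^{g_j(S_{j+1})}$ equals $\varepsilon_0^{-2}$ in class I and $1$ in class II.

In class II, the remaining functions $g_1=g_2$ vanish on $[0,T_2]$ and have negative slopes afterwards. They contribute $\lesssim1+T_2\asymp\Omega(\varepsilon)^{-2}$. This proves the bound on $\|dw_\varepsilon\|_2$.

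As $\varepsilon\to0$ we have $S_k\to\infty$ for $k\ge2$ in class I, and for $k\ge3$ in class II. Hence $w_\varepsilon\to H=\exp(-2\pi i\lambda_1^{-1}\log|y_1|)$ boundedly almost everywhere. Also $\|Lw_\varepsilon\|_2\to0$, so the convergence holds in $\mathcal D$. ∎

**Theorem 3.** *In classes I and II, for $\varepsilon>0$,*

$$\sup\Big\{\inf_c\|u-c\|_2\ :\ u\in W^{1,2}(U),\ \|du\|_2\le1,\ \|Lu\|_2\le\varepsilon\Big\}\asymp\Omega(\varepsilon).$$

*Remark 3.* In class I this is the interpolation inequality $\inf_c\|u-c\|_2\lesssim\|Lu\|_2^\gamma\|du\|_2^{1-\gamma}$, with optimal exponent.

*Remark 4.* The product (4) arises because the directions are eliminated one at a time, fastest first. The error made in each step becomes the residual for the next.

*Proof.* For small $\varepsilon$, the lower bound follows by testing with a small constant multiple of $\Omega(\varepsilon)\operatorname{Re}w_\varepsilon$, since $\operatorname{Re}H$ is not constant. For other $\varepsilon$ it follows by monotonicity. The upper bound for $\varepsilon\ge1$ is the Poincaré inequality, so assume $\varepsilon<1$.

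Let $v_m$ be the function $v$ of Lemma 4, and let $v_{k-1}=Pv_k$ for $k>k_0$. Suppose that $\delta(v_k)\lesssim\varepsilon_k$ and $\|\nabla v_k\|_2\lesssim1$, as holds for $k=m$. Taking $j=\lfloor T_k\rfloor$ in (8) gives

$$\|v_k-v_{k-1}\|_2\lesssim\varepsilon_k^{1-p_k/2}=\varepsilon_{k-1}.$$

Since $\varepsilon_k\le\varepsilon_{k-1}$, Lemma 5 gives the same hypotheses for $v_{k-1}$. By induction $\|v_m-v_{k_0}\|_2\lesssim\varepsilon_{k_0}$. In class I, $v_0$ is constant, and Lemma 4 finishes the proof.

In class II it remains to treat $v=v_2$ on the disc $B_2$, where $\delta(v)\lesssim\varepsilon_2$ and $\|\nabla v\|_2\lesssim1$. Let $D=B_2\setminus AB_2$ and $J=\max(1,\lfloor T_2/2\rfloor)$. The annuli $A^jD$ are disjoint, so some $j<J$ has $\int_{A^jD}|\nabla v|^2\lesssim1/J$. Since $A$ is conformal, this integral equals $\int_D|\nabla(v\circ A^j)|^2$. The Poincaré inequality on $D$, together with (7), yields a constant $c$ with

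$$\|v-c\|_{L^2(D)}\lesssim J^{-1/2}+e^{J\lambda_1}\varepsilon_2\lesssim J^{-1/2}+\varepsilon_2^{1/2}\lesssim\Omega(\varepsilon).$$

Finally, changing variables on $AB_2$ gives

$$\|v-c\|_{L^2(B_2)}\le\|v-c\|_{L^2(D)}+e^{-\lambda_1}\big(\|v-c\|_{L^2(B_2)}+\delta(v)\big).$$

Absorbing the middle term on the right and applying Lemma 4 completes the proof. ∎

## 6. Exact error of the estimate

**Theorem 4.** *Let the oscillator be of class I, II or III. For every design and all small $\sigma$,*

$$\|\beta_\sigma-d\phi\|_2\lesssim\Omega(\sigma),\qquad\|u_\sigma\|_2\lesssim\Omega(\sigma)^2,\qquad\|Lu_\sigma\|_2\lesssim\sigma\,\Omega(\sigma).$$

*For generic designs, the first two bounds are two-sided, and*

$$\|\beta_\sigma-d\phi\|_\infty\gtrsim\sigma^{-\kappa},$$

*where $\kappa=0$ if $n=2$ and $\kappa>0$ if $n\ge3$. In class I one may take $\kappa=p_m/2-\gamma$.*

*Remark 5.* The only spectra omitted have $p_*=2$ and are not of class II. For these, either $|\mu_k|=|\mu_1\cdots\mu_{k-1}|$ for some $k\ge3$, or $\mu_1,\mu_2$ are real with equal modulus. Theorem 2 gives convergence there, but we claim no rate. We also do not claim that $\kappa$ is optimal for $n\ge3$.

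*Proof.* Write $\Omega=\Omega(\sigma)$. In class III, the $L^2$ statements follow from Theorem 2 and its proof, so we first treat classes I and II.

*Upper bounds.* Let $e^2=a(u_\sigma,u_\sigma)=\ell(u_\sigma)$. Then $\|du_\sigma\|_2\lesssim e$ and $\|Lu_\sigma\|_2\lesssim\sigma e$, so Theorem 3 gives $\|u_\sigma\|_2\lesssim e\,\Omega$. By (6),

$$e^2\lesssim\|u_\sigma\|_2+\sigma e\lesssim e\,\Omega. \tag{11}$$

Thus $e\lesssim\Omega$, and the three upper bounds follow.

*Lower bounds in $L^2$.* Take $w_\sigma$ and $H$ from Lemma 6. By Lemma 3, generically $\ell(w_\sigma)\to\ell(H)\ne0$. By (5) and the Cauchy–Schwarz inequality,

$$1\lesssim|\ell(w_\sigma)|\le e\,a(w_\sigma,\bar w_\sigma)^{1/2}\lesssim e/\Omega .$$

So $e\asymp\Omega$. Since $\sigma=o(\Omega)$, the first inequality in (11) gives $\|u_\sigma\|_2\gtrsim\Omega^2$.

Write $\|du_\sigma\|_2=q\,\Omega$, where $0<q\lesssim1$. Applying Theorem 3 to $u_\sigma/(q\Omega)$ gives, for a large constant $C$,

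$$\Omega^2\lesssim q\,\Omega\cdot\Omega(C\sigma/q)\lesssim q^{1/2}\Omega^2 .$$

Hence $q\gtrsim1$.

*The supremum norm in classes II and III.* We may assume that $M=\|du_\sigma\|_\infty$ is finite. Let $v$ be obtained from $u_\sigma$ by Lemma 4. On $B$ we have $|v\circ A^j-v(0)|\lesssim\|A^j\|M\lesssim e^{-j\lambda_1/2}M$. Combining this with (7) and Lemma 4,

$$\Omega^2\lesssim\|u_\sigma\|_2\lesssim e^{j\Lambda_m/2}\sigma+e^{-j\lambda_1/2}M .$$

Choose $j=\lfloor\Lambda_m^{-1}\log(1/\sigma)\rfloor$. The right side is then $\lesssim\sigma^{1/2}+\sigma^{\lambda_1/(2\Lambda_m)}M$, while $\Omega^2\gtrsim1/\log(1/\sigma)$. So we may take $\kappa=\lambda_1/(4\Lambda_m)$.

*The supremum norm in class I.* Put $u=u_\sigma/(C\sigma^\gamma)$, with $C$ chosen so that $\|du\|_2\le1$ and $\|Lu\|_2\le\sigma$. We know that $\|u\|_2\gtrsim\sigma^\gamma$. Fix an integer $r\ge0$, let $\eta=e^{-r\Lambda_m/2}$, and suppose that

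$$\|du\|_\infty\le\eta\,e^{-r\lambda_m}\sigma^{-p_m/2}$$

for arbitrarily small $\sigma$. Run the proof of Theorem 3 with $\varepsilon=\sigma$, but in the first step use $j=\lfloor T_m\rfloor-r$ and the supremum bound in (8). For small $\sigma$ this gives

$$\|v_m-v_{m-1}\|_2+\delta(v_{m-1})\lesssim\eta\,\varepsilon_{m-1}.$$

The remaining steps, started from $\eta\,\varepsilon_{m-1}$, give $\|u\|_2\lesssim\eta^{\gamma'}\sigma^\gamma$, where $\gamma'=\prod_{k<m}(1-p_k/2)>0$. The constants do not depend on $r$, so for large $r$ this is a contradiction. Hence $\|du_\sigma\|_\infty\gtrsim\sigma^{\gamma-p_m/2}$. The exponent is $0$ for $m=1$. It is negative for $m\ge2$, since then $\gamma<1/2<p_m/2$. ∎

## 7. The phase response curve of a planar oscillator

Let $n=2$ and $\lambda=\lambda_1$. By elliptic regularity, $u_\sigma$ is smooth in $U$. The PRC error is the covector field $R_\sigma=\beta_\sigma-d\phi$ along $\Gamma$.

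**Theorem 5.** *Every sequence $\sigma\to0$ has a subsequence along which $R_\sigma$ converges uniformly. For generic designs, no such limit is zero. Moreover, if $e^{2\pi i\lambda^{-1}\log\sigma}$ has different limits along two such subsequences, then so does $R_\sigma$. In particular, $R_\sigma$ does not converge as $\sigma\to0$.*

*Remark 6.* The error is produced in a layer of width $\sigma$ around $\Gamma$. This is why it is compatible with the $L^2$ rate $\sigma^{1/2}$.

*Proof.* A planar cycle has a positive multiplier, so $A=e^{-\lambda}$. Then $\theta=s\bmod1$ and $z=e^{-\lambda s}y$ are smooth coordinates on $X$, in which $L=\partial_\theta-\lambda z\partial_z$. We express $\rho$ and $G$ in these coordinates, absorbing the Jacobian.

*Rescaling.* Put $Z=z/\sigma$, and let $U_\sigma$ be the image of $U$ in the cylinder with coordinates $(\theta,Z)$. The operator $L$ keeps its form. Set

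$$V_\sigma(\theta,Z)=\sigma^{-1}u_\sigma(\theta,\sigma Z)-c_\sigma,\qquad D_\sigma=(\sigma\partial_\theta,\partial_Z),$$

with $c_\sigma$ chosen so that $V_\sigma$ has mean zero on $|Z|<1$. Theorem 4 gives $\|Lu_\sigma\|_2^2\lesssim\sigma^3$ and $\|du_\sigma\|_2^2\lesssim\sigma$, that is,

$$\int_{U_\sigma}|LV_\sigma|^2+|D_\sigma V_\sigma|^2\lesssim1. \tag{12}$$

For $w(\theta,z)=W(\theta,z/\sigma)$, equation (5) becomes

$$\int_{U_\sigma}\rho\,LV_\sigma\,LW+D_\sigma V_\sigma\cdot G\,D_\sigma W=\ell(w), \tag{13}$$

with coefficients evaluated at $(\theta,\sigma Z)$. For compactly supported $W$ and small $\sigma$, the right side is $\sigma\int W\,(\operatorname{div}G\,d\phi)(\theta,\sigma Z)$.

Thus $V_\sigma$ solves a second order equation whose source tends to zero smoothly on compact sets. Its coefficients converge smoothly on compact sets to those of the form

$$\mathcal B(V,W)=\int\rho(\theta,0)\,LV\,LW+G_{zz}(\theta,0)\,\partial_ZV\,\partial_ZW ,$$

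which is elliptic. Since $\partial_\theta=L+\lambda Z\partial_Z$, the bound (12) controls $V_\sigma$ in $W^{1,2}_{\rm loc}$. By interior elliptic estimates, a subsequence converges in $C^1_{\rm loc}$ to a smooth $V$. This limit has $\partial_ZV\in L^2$, and $\mathcal B(V,W)=0$ for all compactly supported $W$. Along the subsequence,

$$R_\sigma=D_\sigma V_\sigma|_{Z=0}\ \longrightarrow\ \partial_ZV(\theta,0)\,dz$$

uniformly. This proves the first assertion.

*A nonzero moment of the limit.* Let

$$H(\theta,z)=\operatorname{sgn}(z)\,e^{-2\pi i(\theta+\lambda^{-1}\log|z|)},$$

so that $LH=0$ off $\Gamma$. Take a smooth even function $\chi$ that vanishes near $0$ and equals $1$ for $|Z|\ge1$. Then $\chi(z/\sigma)H\to H$ in $\mathcal D$. By Lemma 3, generically $\ell(H)\ne0$.

Use $W=\chi(Z)H(\theta,Z)$ in (13). The corresponding test function is $w=e^{2\pi i\lambda^{-1}\log\sigma}\chi(z/\sigma)H(\theta,z)$. Pass to a further subsequence along which the prefactor converges to some $\zeta$, with $|\zeta|=1$.

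The function $LW$ has compact support. Also $|\partial_\theta W|\lesssim1$, $|\partial_ZW|\lesssim(1+|Z|)^{-1}$, and $U_\sigma$ has area $O(1/\sigma)$. Hence $1_{U_\sigma}G\,D_\sigma W$ converges strongly in $L^2$ to $G(\theta,0)(0,\partial_ZW)$. By (12), $1_{U_\sigma}D_\sigma V_\sigma$ converges weakly in $L^2$ to $(0,\partial_ZV)$. Therefore

$$\mathcal B(V,W)=\zeta\,\ell(H). \tag{14}$$

*Unique continuation.* Let $Y$ be either one such limit $V$, or the difference of two limits with different values of $\zeta$. By (14), $\mathcal B(Y,W)\ne0$. The form $\mathcal B$ is invariant under $Z\mapsto-Z$, and $W$ is odd in $Z$. So the odd part $Y^o$ of $Y$ is a nonzero smooth solution of the limiting equation. It vanishes on $Z=0$, where $\partial_ZY^o=\partial_ZY$.

Suppose that $\partial_ZY(\theta,0)\equiv0$. Then $Y^o$ has zero Cauchy data on $Z=0$, so $1_{Z>0}Y^o$ is a weak solution, hence a smooth one, that vanishes on an open set. A solution of a second order elliptic equation with smooth real coefficients on a connected domain vanishes identically if it vanishes on an open set [13]. Thus $Y^o=0$, a contradiction. So $\partial_ZY(\theta,0)\not\equiv0$, which proves the remaining assertions. ∎
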